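\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\inner}[1]{\langle#1\rangle}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\T}{\mathsf{T}}
\newcommand*{\Y}{\mathcal{Y}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\K}{\mathcal{K}}
\newcommand*{\V}{\mathcal{V}}
\newcommand*{\Pow}{\mathcal{P}}
\newcommand*{\Nul}{\mathcal{N}}
\newcommand*{\qpoly}{\mathcal{Q}_n}

\title{Optimal Interpolation Sets for Derivative-Free Optimization\\ in Every $\ell_p$-Ball}
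\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Ragonneau and Zhang proved that Powell's initial set of $2n+1$ points minimizes the constant of well-poisedness in the $\ell_p$-ball of $\R^n$ when $n^{1-2/p}\le 2$, and asked what happens for larger~$p$.
    We solve this problem for all $n$ and all $p\in[1,\infty]$.
    The least constant is always $1$, and it is attained by an explicit set of $2n+1$ points that lies in the ball and contains its centre.
    Powell's set is therefore optimal only in the known range; in the cube, its constant $n-1$ can be reduced to $1$.
    The construction works for every norm given by a symmetric gauge function of the squared coordinates.
    We also show that the constant $1$ is attainable in the Euclidean ball for all but a vanishing proportion of the possible numbers of points, and that a constant of at most $17$ is attainable for every norm and every number of points.
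\end{abstract}

\paragraph*{Mathematics Subject Classification (2020)} 90C56 $\cdot$ 41A05 $\cdot$ 41A10 $\cdot$ 65K05

\section{Introduction}

Derivative-free optimization (DFO) deals with minimizing a function $f\colon\R^n\to\R$ whose values can be computed, often at a high cost, but whose derivatives cannot.
General accounts of the subject are given in~\cite{CSV,LMW}.
Trust-region DFO methods such as NEWUOA~\cite{NEWUOA}, BOBYQA~\cite{BOBYQA}, and COBYQA~\cite{Thesis} begin by evaluating $f$ on a finite set $\Y$ that includes the starting point, which we place at the origin.
Their first model of $f$ is the solution to
\begin{equation}
    \label{eq:mfn}
    \begin{aligned}
        \min_{Q\in\qpoly} & \quad \norm{\nabla^2Q}_{\mathsf F}\\
        \text{s.t.}       & \quad Q(y)=f(y),\quad y\in\Y,
    \end{aligned}
\end{equation}
where $\qpoly$ consists of the polynomials of degree at most two in $n$ variables and $\norm{\cdot}_{\mathsf F}$ is the Frobenius norm.
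The number $m$ of points ranges from $n+2$ to $(n+1)(n+2)/2$.
The quality of $\Y$ is commonly measured by its constant of well-poisedness, the largest absolute value that its Lagrange polynomials take in the trust region~\cite[Chapter~5]{CSV}.

This paper asks how small that constant can be when $\Y$ contains the origin and stays in the trust region.
Let $\B_p(\Delta)=\{x\in\R^n:\norm{x}_p\le\Delta\}$, and let $e_1,\dots,e_n$ be the coordinate vectors.
For $m\le2n+1$, Powell~\cite{NEWUOA} takes the set $\Pow_m$ of the first $m$ points in the list
\begin{equation*}
    0,\ \Delta e_1,\ \dots,\ \Delta e_n,\ -\Delta e_1,\ \dots,\ -\Delta e_n,
\end{equation*}
with $m=2n+1$ by default.
Ragonneau and Zhang~\cite{RZ} (see also~\cite[\S~2.5]{Thesis}) showed that the constant of $\Pow_{2n+1}$ in $\B_p(\Delta)$ is $\max\{1,n^{1-2/p}-1\}$.
They deduced that this set is optimal if $n^{1-2/p}\le2$, that is, if $n\le2$ or $p\le2\log n/\log(n/2)$~\cite[Theorem~3.2]{RZ}.
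For a fixed $p>2$, this condition holds in only finitely many dimensions.
In particular, it leaves out the cube, a natural trust region under bound constraints, whenever $n\ge3$.
They asked whether a better set exists in the remaining cases, and whether $2n+1$ is always the best number of points within Powell's family~\cite[\S~3.2.4]{RZ}.
We are not aware of any later answer.

We remove the restriction on $p$.
Theorem~\ref{thm:qnorm} provides $2n+1$ points with constant $1$ in every dimension, for a class of norms that includes $\ell_p$ for all $p\in[2,\infty]$.
Theorem~\ref{thm:lp} then gives the optimal constant for all $n$ and $p$, and identifies exactly when Powell's set attains it.
Together with Proposition~\ref{prop:powell}, this answers all the questions in~\cite{RZ}.
We also relax the restriction $m=2n+1$.
In the Euclidean ball, the constant $1$ can be attained for every $m$ from $n+2$ to $2n+1$, and for all but $\mathcal O(n^{3/2})$ of the larger values (Theorem~\ref{thm:euclid}).
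For an arbitrary norm and an arbitrary $m$, there is a set with constant at most $17$ (Theorem~\ref{thm:any}).

The main difficulty is to keep the origin in the set.
The geometry-improving procedures of Conn, Scheinberg, and Vicente~\cite[Chapter~6]{CSV} and of Roberts~\cite[\S~5]{Roberts} exchange points so as to increase a determinant, as in the classical construction of Fekete points.
That argument does not bound the Lagrange polynomial of a point that may not be exchanged, and this is the very polynomial that becomes large for Powell's set.
We control it by means of Hadamard matrices.
These have long been used in the design of experiments~\cite{PB}, and they give optimal nodes for linear interpolation on the cube in special dimensions~\cite{Bos,Nevskii}.
Designs made of the centre and $n$ antipodal pairs also occur in statistics~\cite{JN}.
The new step here is to attach the coordinates that a Hadamard matrix does not cover to some of its rows.
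This makes the result exact in every dimension, independently of the Hadamard conjecture.

Section~\ref{sec:poised} recalls the definitions and shows how to assemble interpolation sets from orthogonal pieces.
Section~\ref{sec:main} constructs the set of $2n+1$ points and proves its optimality.
Section~\ref{sec:other} treats other numbers of points and lists what remains open.
We conclude in Section~\ref{sec:conclusion}.

\section{Well-poisedness and orthogonal unions of interpolation sets}
\label{sec:poised}

\subsection{Lagrange polynomials and the constant of well-poisedness}

We use the terminology of~\cite[Chapter~5]{CSV} and~\cite{RZ}, always in the minimum Frobenius norm sense.

\begin{definition}[Constant of well-poisedness]
    A finite set $\Y\subseteq\R^n$ is \emph{poised} if~\eqref{eq:mfn} has exactly one solution for every $f$.
    In that case, the \emph{Lagrange polynomial} $L_y$ of a point $y\in\Y$ is the solution for the data that equal $1$ at $y$ and $0$ on $\Y\setminus\{y\}$.
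    The \emph{constant of well-poisedness} of $\Y$ in a compact set $\B$ is
    \begin{equation*}
        \Lambda_{\B}(\Y)=\max_{y\in\Y}\,\max_{x\in\B}\,\abs{L_y(x)}.
    \end{equation*}
\end{definition}

In particular, $L_0$ denotes the Lagrange polynomial of the origin.
Throughout, $\B$ is a closed ball of positive radius, centred at the origin, for some norm.

\begin{definition}[Admissible and optimal sets]
    A set $\Y$ is \emph{admissible} for $\B$ if it is poised and $0\in\Y\subseteq\B$.
    It is \emph{optimal} if, in addition, no admissible set of any cardinality has a smaller constant in $\B$.
\end{definition}

Since $L_0(0)=1$, every poised set containing the origin satisfies
\begin{equation}
    \label{eq:lower}
    \Lambda_{\B}(\Y)\ge1,
\end{equation}
as noted in~\cite{RZ}.
The inclusion $\Y\subseteq\B$ is not spelled out there, but the problem would be trivial without it: one could dilate $\Pow_{2n+1}$ until the Euclidean ball through its nonzero points contains~$\B$.

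To recognize Lagrange polynomials, we use the optimality condition of~\eqref{eq:mfn}.
Write $\inner{A,B}=\tr(A^\T B)$ and
\begin{equation*}
    \Nul(\Y)=\{R\in\qpoly:R(y)=0\text{ for all }y\in\Y\}.
\end{equation*}
Note that a poised set cannot lie in an affine hyperplane, because a nonzero affine function in $\Nul(\Y)$ could be added to any solution.

\begin{lemma}
    \label{lem:criterion}
    Suppose that $\Y$ lies in no affine hyperplane and that, for each $y\in\Y$, a polynomial $Q_y\in\qpoly$ equals $1$ at $y$ and $0$ on $\Y\setminus\{y\}$.
    Then $\Y$ is poised.
    Moreover, $Q_y=L_y$ if and only if
    \begin{equation}
        \label{eq:orth}
        \inner{\nabla^2Q_y,\nabla^2R}=0\quad\text{for all }R\in\Nul(\Y).
    \end{equation}
\end{lemma}

\begin{proof}
    The feasible set of~\eqref{eq:mfn} is the affine space $\sum_yf(y)Q_y+\Nul(\Y)$.
    The map $Q\mapsto\nabla^2Q$ is injective on it, since $\Nul(\Y)$ contains no nonzero affine function.
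    Thus~\eqref{eq:mfn} amounts to projecting the zero matrix onto an affine space of matrices parallel to $\{\nabla^2R:R\in\Nul(\Y)\}$.
    The projection is unique and is characterized by orthogonality to this subspace.
\end{proof}

The same argument shows that $\sum_yf(y)L_y$ solves~\eqref{eq:mfn}.
Consequently, this sum equals $f$ when $f$ is affine.

\subsection{Orthogonal unions}

The notions above make sense in any subspace of $\R^n$, with Hessians taken in an orthonormal basis of that subspace.
The next lemma extends the formulae for $\Pow_{2n+1}$ in~\cite[Lemma~3.1]{RZ}, where the subspaces are the coordinate axes.

\begin{lemma}
    \label{lem:union}
    Let $\R^n=E_1\oplus\dots\oplus E_k$ be an orthogonal decomposition, and let $P_j$ be the orthogonal projection onto $E_j$.
    Suppose that $\Y_j\subseteq E_j$ contains $0$ and is poised in $E_j$, with Lagrange polynomials $L^j_y$.
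    Then $\Y=\Y_1\cup\dots\cup\Y_k$ is poised in $\R^n$, and
    \begin{equation*}
        L_y(x)=L^j_y(P_jx)\quad\text{for }y\in\Y_j\setminus\{0\},
        \qquad
        1-L_0(x)=\sum_{j=1}^k\bigl(1-L^j_0(P_jx)\bigr).
    \end{equation*}
\end{lemma}

\begin{proof}
    The set $\Y$ contains $0$ and spans $\R^n$, so it lies in no affine hyperplane.
    The stated polynomials take the required values on $\Y$, because $P_j$ maps $\Y_i$ to $0$ when $i\ne j$.
    If $R\in\Nul(\Y)$, then its restriction $R|_{E_j}$ vanishes on $\Y_j$.
    Lemma~\ref{lem:criterion}, applied in $E_j$, yields
    \begin{equation*}
        \inner{\nabla^2(L^j_y\circ P_j),\nabla^2R}=\inner{\nabla^2L^j_y,\nabla^2(R|_{E_j})}=0
    \end{equation*}
    for every $y\in\Y_j$, including $y=0$.
    Hence~\eqref{eq:orth} holds for all the stated polynomials.
\end{proof}

\section{An optimal set of \texorpdfstring{$2n+1$}{2n+1} points}
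\label{sec:main}

In this section, unless stated otherwise, $\B=\{x\in\R^n:\norm{x}\le\Delta\}$ for a norm of the form
\begin{equation}
    \label{eq:qnorm}
    \norm{x}=\Phi(x_1^2,\dots,x_n^2)^{1/2}.
\end{equation}
Here $\Phi$ is a symmetric gauge function, that is, a norm on $\R^n$ invariant under permutations and sign changes of the coordinates.
Such a function is nondecreasing in each coordinate on the nonnegative orthant.
The norms~\eqref{eq:qnorm} are known as \emph{Q-norms}~\cite[\S~IV.1]{Bhatia}.
Taking $\Phi=\norm{\cdot}_{p/2}$ gives the $\ell_p$-norm for any $p\in[2,\infty]$.
The intersection of a Euclidean ball with a cube $\B_\infty(\delta)$ is another example of a Q-norm ball.

\subsection{Description of the interpolation set}

A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows.
Such matrices exist in the orders $2^k$ and $12\cdot2^k$ for all $k\ge0$~\cite{Hadamard}, namely $1,2,4,8,12,16,24,32,\dots$.
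Let $N$ be the largest of these orders that does not exceed $n$, and let $r=n-N$.
From $8$ onwards, consecutive orders have ratio at most $3/2$.
Checking $n\le7$ directly, we obtain
\begin{equation}
    \label{eq:ratio}
    n\le\frac74N,
\end{equation}
and in particular $r<N$.
Let $h_1,\dots,h_N\in\R^n$ be the rows of a Hadamard matrix of order $N$, each followed by $r$ zeros.
They all have the same norm, and we set
\begin{equation*}
    c=\Delta/\norm{h_1}.
\end{equation*}

If $r\ge1$, we need two more lengths.
The set
\begin{equation*}
    \K=\bigl\{(s,t)\in[0,\infty)^2:\Phi(\underbrace{s,\dots,s}_{N},t,0,\dots,0)\le\Delta^2\bigr\}
\end{equation*}
is compact and convex, and it contains points with both coordinates positive.
Choose $a>0$ and $b>0$ such that $(a^2,b^2)$ solves
\begin{equation}
    \label{eq:ab}
    \max_{(s,t)\in\K}\ s^2t^2(N^2s^2+t^2),
\end{equation}
and put
\begin{equation}
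    \label{eq:theta}
    \theta=\frac{N^2a^4}{N^2a^4+b^4}\in(0,1).
\end{equation}
Our interpolation set is
\begin{equation}
    \label{eq:set}
    \Y^\ast=\{0\}\cup\bigl\{\sigma ah_j+\tau be_{N+j}:1\le j\le r,\ \sigma,\tau\in\{-1,1\}\bigr\}\cup\{\pm ch_j:r<j\le N\}.
\end{equation}
It consists of the origin, the vertices of $r$ rectangles, and the endpoints of $N-r$ segments.
It therefore has $1+4r+2(N-r)=2n+1$ points, all of which belong to $\B$.

For the $\ell_p$-norms, the lengths are easy to compute.
If $p=\infty$, then $a=b=c=\Delta$.
For instance, in the cube $[-1,1]^3$,
\begin{equation*}
    \Y^\ast=\{0,\ \pm(1,1,1),\ \pm(1,1,-1),\ \pm(1,-1,0)\}.
\end{equation*}
If $2\le p<\infty$, then $c=N^{-1/p}\Delta$, and the multiplier rule for~\eqref{eq:ab} together with~\eqref{eq:theta} gives
\begin{equation*}
    a=\Bigl(\frac{1+\theta}{3N}\Bigr)^{1/p}\Delta,\qquad
    b=\Bigl(\frac{2-\theta}{3}\Bigr)^{1/p}\Delta,\qquad
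    \frac{\theta}{1-\theta}=N^{2-4/p}\Bigl(\frac{1+\theta}{2-\theta}\Bigr)^{4/p}.
\end{equation*}
The last equation determines $\theta\in(0,1)$, since the logarithmic derivative of its left-hand side is at least $4$ and that of its right-hand side is at most $3$.
For $p=2$, we find $\theta=1/2$, and $\Y^\ast$ is a rotation of $\Pow_{2n+1}$.

\subsection{Well-poisedness of the interpolation set}

\subsubsection{Formulae for the Lagrange polynomials}

For $x\in\R^n$ and $1\le j\le N$, let $z_j=h_j^\T x/N$, and define
\begin{equation*}
    \begin{aligned}
        &\xi_j=z_j/a,\qquad \eta_j=x_{N+j}/b,\qquad q_j=\theta\xi_j^2+(1-\theta)\eta_j^2 &&\text{if }j\le r,\\
        &\xi_j=z_j/c,\qquad q_j=\xi_j^2 &&\text{if }j>r.
    \end{aligned}
\end{equation*}

\begin{lemma}
    \label{lem:lagrange}
    The set $\Y^\ast$ is poised, and its Lagrange polynomials are
    \begin{equation*}
        L_y(x)=
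        \begin{cases}
            1-(q_1+\dots+q_N), & \text{if }y=0,\\[0.5ex]
            \frac14\bigl(q_j+\sigma\xi_j+\tau\eta_j+\sigma\tau\xi_j\eta_j\bigr), & \text{if }y=\sigma ah_j+\tau be_{N+j}\text{ with }j\le r,\\[0.5ex]
            \frac12\bigl(q_j+\sigma\xi_j\bigr), & \text{if }y=\sigma ch_j\text{ with }j>r,
        \end{cases}
    \end{equation*}
    where $\sigma,\tau\in\{-1,1\}$.
\end{lemma}

\begin{proof}
    Let $E_j=\spn\{h_j,e_{N+j}\}$ for $j\le r$ and $E_j=\spn\{h_j\}$ for $r<j\le N$.
    These subspaces form an orthogonal decomposition of $\R^n$.
    By Lemma~\ref{lem:union}, it is enough to study each $\Y_j=\Y^\ast\cap E_j$ in $E_j$.
    For $j>r$, this is ordinary quadratic interpolation at $\xi_j\in\{-1,0,1\}$, whose Lagrange polynomials are $1-q_j$ and $(q_j\pm\xi_j)/2$.

    Let $j\le r$.
    In the coordinates $(\xi_j,\eta_j)$ of $E_j$, the set $\Y_j$ consists of $(0,0)$ and the four points $(\pm1,\pm1)$, and $q_j=1$ at the latter.
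    Thus $1-q_j$ and the four polynomials in the statement take the required values on $\Y_j$.
    The five interpolation conditions are then independent, so $\Nul(\Y_j)$ has dimension one and is spanned by $\xi_j^2-\eta_j^2$.
    In the orthonormal basis $(h_j/\sqrt N,e_{N+j})$,
    \begin{equation*}
        \nabla^2(\xi_j^2-\eta_j^2)=2\begin{pmatrix}\frac1{Na^2}&0\\0&-\frac1{b^2}\end{pmatrix},
        \qquad
        \nabla^2q_j=2\begin{pmatrix}\frac{\theta}{Na^2}&0\\0&\frac{1-\theta}{b^2}\end{pmatrix}.
    \end{equation*}
    These matrices are orthogonal, because $\theta/(N^2a^4)=(1-\theta)/b^4$ by~\eqref{eq:theta}.
    The Hessian of $\xi_j\eta_j$ has zero diagonal, so it is also orthogonal to the first matrix.
    Lemma~\ref{lem:criterion} now applies.
\end{proof}

\subsubsection{Bounds for the Lagrange polynomials}

We first collect the properties of the ball that the bounds require.

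\begin{lemma}
    \label{lem:ball}
    Let $x\in\B$ and $S=(x_1^2+\dots+x_N^2)/N$.
    Then
    \begin{equation}
        \label{eq:ball1}
        \sum_{j=1}^Nz_j^2=S\le c^2\qquad\text{and}\qquad\norm{x}_2^2\le nc^2.
    \end{equation}
    If $r\ge1$, then we also have
    \begin{equation}
        \label{eq:ball2}
        \frac{c^2}{a^2}\le\frac3{1+\theta}\qquad\text{and}\qquad(1+\theta)\xi_j^2+(2-\theta)\eta_j^2\le3\quad\text{for }1\le j\le r.
    \end{equation}
\end{lemma}

\begin{proof}
    The equality in~\eqref{eq:ball1} holds because the vectors $h_j/\sqrt N$ form an orthonormal basis of $\spn\{e_1,\dots,e_N\}$.

    Take any set $I$ of $N$ indices, and average $(x_1^2,\dots,x_n^2)$ over all permutations of the entries indexed by $I$.
    Each of these entries becomes $N^{-1}\sum_{i\in I}x_i^2$, and the value of $\Phi$ does not increase, by convexity and symmetry.
    Nor does it increase if we then set some of the other entries to zero.
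    Setting all of them to zero gives $N^{-1}\sum_{i\in I}x_i^2\le c^2$.
    The choice $I=\{1,\dots,N\}$ yields $S\le c^2$, and averaging over all $I$ yields $\norm{x}_2^2/n\le c^2$.
    If we take $I=\{1,\dots,N\}$ and keep the entry $N+j$, we obtain instead
    \begin{equation}
        \label{eq:inK}
        (S,x_{N+j}^2)\in\K\quad\text{for }1\le j\le r.
    \end{equation}

    Suppose that $r\ge1$.
    The logarithm of the objective function in~\eqref{eq:ab} has the gradient
    \begin{equation*}
        2\Bigl(\frac{1+\theta}{a^2},\ \frac{2-\theta}{b^2}\Bigr)
    \end{equation*}
    at the maximizer $(a^2,b^2)$.
    As $\K$ is convex, the inner product of this gradient with $(s-a^2,t-b^2)$ is nonpositive for all $(s,t)\in\K$.
    Equivalently,
    \begin{equation*}
        (1+\theta)\frac{s}{a^2}+(2-\theta)\frac{t}{b^2}\le3\quad\text{for all }(s,t)\in\K.
    \end{equation*}
    Applying this to $(c^2,0)\in\K$ proves the first inequality in~\eqref{eq:ball2}.
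    Applying it to the point in~\eqref{eq:inK} and using $z_j^2\le S$ proves the second.
\end{proof}

\begin{lemma}
    \label{lem:nonzero}
    For all $y\in\Y^\ast\setminus\{0\}$ and $x\in\B$, we have $\abs{L_y(x)}\le1$.
\end{lemma}

\begin{proof}
    If $y=\pm ch_j$ with $j>r$, then $\abs{\xi_j}\le1$ by~\eqref{eq:ball1}, and $2\abs{L_y(x)}\le\xi_j^2+\abs{\xi_j}\le2$.
    If $y$ is a vertex of the $j$th rectangle, then
    \begin{align*}
        4\abs{L_y(x)}
        &\le\theta\xi_j^2+(1-\theta)\eta_j^2+\frac{1+\xi_j^2}2+\frac{1+\eta_j^2}2+\frac{\xi_j^2+\eta_j^2}2\\
        &=1+(1+\theta)\xi_j^2+(2-\theta)\eta_j^2,
    \end{align*}
    which is at most $4$ by~\eqref{eq:ball2}.
\end{proof}

It remains to bound $L_0$, and this is where the rectangles matter.
In the cube $[-1,1]^n$, sampling one of the last $r$ coordinates on its own axis would add up to $1$ to $1-L_0$.
Once attached to a Hadamard row, the same coordinate adds at most $1-\theta=1/(N^2+1)$.

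\begin{lemma}
    \label{lem:origin}
    For all $x\in\B$, we have $\abs{L_0(x)}\le1$.
\end{lemma}

\begin{proof}
    Each $q_j$ is nonnegative, so we need only show that $q_1+\dots+q_N\le2$.
    Define
    \begin{equation*}
        X=\frac1{Nc^2}\sum_{i=1}^Nx_i^2\qquad\text{and}\qquad Z=\frac1{Nc^2}\sum_{i=N+1}^nx_i^2.
    \end{equation*}
    By~\eqref{eq:ratio} and~\eqref{eq:ball1},
    \begin{equation}
        \label{eq:XZ}
        X\le1\qquad\text{and}\qquad X+Z\le\frac74.
    \end{equation}
    If $r=0$, then the sum of the $q_j$ equals $X$, and we are done.

    Suppose that $r\ge1$.
    It follows from~\eqref{eq:theta} that $(1-\theta)N/b^2=\sqrt{\theta(1-\theta)}/a^2$.
    Using the equality in~\eqref{eq:ball1} and then the first inequality in~\eqref{eq:ball2}, we get
    \begin{equation*}
        \sum_{j=1}^Nq_j\le\max\Bigl\{1,\frac{\theta c^2}{a^2}\Bigr\}X+\sqrt{\theta(1-\theta)}\,\frac{c^2}{a^2}\,Z\le\alpha X+\beta Z,
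    \end{equation*}
    where
    \begin{equation*}
        \alpha=\max\Bigl\{1,\frac{3\theta}{1+\theta}\Bigr\}\qquad\text{and}\qquad\beta=\frac{3\sqrt{\theta(1-\theta)}}{1+\theta}.
    \end{equation*}
    By the inequality of arithmetic and geometric means, both $1+\theta=2\theta+(1-\theta)$ and $2-\theta=\theta+2(1-\theta)$ are at least $2\sqrt{2\theta(1-\theta)}$.
    Therefore,
    \begin{equation}
        \label{eq:amgm}
        \beta\le\frac3{2\sqrt2}<\frac87\qquad\text{and}\qquad\frac94\sqrt{\theta(1-\theta)}\le2-\theta.
    \end{equation}
    If $\alpha\le8/7$, then $\alpha X+\beta Z\le\frac87(X+Z)\le2$.
    Otherwise, $\alpha=3\theta/(1+\theta)>\beta$, and~\eqref{eq:XZ} and~\eqref{eq:amgm} give
    \begin{equation*}
        \alpha X+\beta Z=(\alpha-\beta)X+\beta(X+Z)\le\alpha+\frac34\beta=\frac{3\theta+\frac94\sqrt{\theta(1-\theta)}}{1+\theta}\le2.\qedhere
    \end{equation*}
\end{proof}

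\subsubsection{Optimality and comparison with Powell's set}

We can now state the main result.

\begin{theorem}
    \label{thm:qnorm}
    Let $n\ge1$, and let $\B\subseteq\R^n$ be a ball centred at the origin for any Q-norm.
    The set $\Y^\ast$ in~\eqref{eq:set} has $2n+1$ points, is admissible for $\B$, and satisfies
    \begin{equation*}
        \Lambda_{\B}(\Y^\ast)=1.
    \end{equation*}
    In particular, it is optimal.
\end{theorem}

\begin{proof}
    We have $0\in\Y^\ast\subseteq\B$ by construction, and $\Y^\ast$ is poised by Lemma~\ref{lem:lagrange}.
    Lemmas~\ref{lem:nonzero} and~\ref{lem:origin} show that it attains the lower bound~\eqref{eq:lower}.
\end{proof}

For the comparison, recall from~\cite[Proposition~3.2]{RZ} that
\begin{equation}
    \label{eq:powell}
    \Lambda_{\B_p(\Delta)}(\Pow_{2n+1})=\max\bigl\{1,\ n^{1-2/p}-1\bigr\}\quad\text{for all }p\in[1,\infty],
\end{equation}
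with the convention $1/\infty=0$.

\begin{theorem}
    \label{thm:lp}
    For every $n\ge1$ and every $p\in[1,\infty]$, the least constant of well-poisedness among the admissible sets for $\B_p(\Delta)$ is $1$.
    It is attained with $2n+1$ points, by $\Pow_{2n+1}$ if $p\le2$ and by $\Y^\ast$ if $p\ge2$.
    Powell's set $\Pow_{2n+1}$ is optimal if and only if $n\le2$ or
    \begin{equation*}
        p\le\frac{2\log n}{\log(n/2)}.
    \end{equation*}
    Otherwise, its constant is $n^{1-2/p}-1$ times the optimal one.
\end{theorem}

\begin{proof}
    The bound~\eqref{eq:lower} is attained by $\Pow_{2n+1}$ for $p\le2$ according to~\eqref{eq:powell}, and by $\Y^\ast$ for $p\ge2$ according to Theorem~\ref{thm:qnorm}.
    Hence $\Pow_{2n+1}$ is optimal exactly when~\eqref{eq:powell} equals $1$.
    This means $n^{1-2/p}\le2$, which is the stated condition.
\end{proof}

The other two questions in~\cite[\S~3.2.4]{RZ} ask whether $m=2n+1$ is the best choice within Powell's family for every $p$.
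One concerns the sets $\Pow_m$ with $m\le2n+1$.
The other concerns the larger sets of~\cite[\S~3]{NEWUOA}, which are obtained by adding points to $\Pow_{2n+1}$.
Both answers are affirmative.
In fact, no choice of additional points can lower the constant.

\begin{proposition}
    \label{prop:powell}
    Let $p\in[1,\infty]$.
    If $\Y=\Pow_m$ with $n+2\le m\le2n$, or if $\Y$ is any poised set containing $\Pow_{2n+1}$, then $\Lambda_{\B_p(\Delta)}(\Y)\ge\Lambda_{\B_p(\Delta)}(\Pow_{2n+1})$.
\end{proposition}

\begin{proof}
    By scaling, we may take $\Delta=1$.
    In view of~\eqref{eq:lower} and~\eqref{eq:powell}, it suffices to find $x\in\B_p(1)$ with $L_0(x)\le1-n^{1-2/p}$.
    In the first case,~\cite[Lemma~3.1]{RZ} states that
    \begin{equation*}
        L_0(x)=1-\sum_{j=1}^{m-n-1}x_j^2-\sum_{j=m-n}^nx_j.
    \end{equation*}
    The point $x=n^{-1/p}(1,\dots,1)$ works, because $x_j\ge x_j^2$.
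    In the second case, the values on $\Pow_{2n+1}$ determine $L_0$ on each coordinate axis, so that
    \begin{equation*}
        L_0(x)=1-\norm{x}_2^2+\sum_{i<j}\gamma_{ij}x_ix_j
    \end{equation*}
    for some coefficients $\gamma_{ij}$.
    The mean of $L_0$ over the $2^n$ points $n^{-1/p}(\pm1,\dots,\pm1)$ is $1-n^{1-2/p}$, so one of these points works.
\end{proof}

\section{Other numbers of interpolation points}
\label{sec:other}

We now let $m$ be any integer with
\begin{equation}
    \label{eq:range}
    n+2\le m\le\bar m,\qquad\text{where }\bar m=\frac12(n+1)(n+2).
\end{equation}

\subsection{Optimal sets in the Euclidean ball}

For $m\le2n+1$, the constant of $\Pow_m$ in $\B_2(\Delta)$ is $1+\sqrt{2n+1-m}$~\cite[Proposition~3.1]{RZ}.
We show that this growth can be avoided entirely, by taking orthogonal unions of two kinds of sets.
One is the regular simplex with its centre, which Lefebvre, De Belie, and Crevecoeur~\cite{LDC} recommend under a different measure of geometry.
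The other consists of the centre and Fekete points of the sphere.
Write $T_d=d(d+1)/2$.

\begin{lemma}
    \label{lem:blocks}
    Let $d\ge1$ and $k\in\{1,T_d\}$.
    The Euclidean unit ball of $\R^d$ has an admissible set of $d+1+k$ points with constant $1$ and with $L_0(x)=1-\norm{x}_2^2$.
\end{lemma}

\begin{proof}
    For $k=1$, take the origin and the vertices $v_0,\dots,v_d$ of a regular simplex inscribed in the unit sphere.
    Then $v_i^\T v_j=-1/d$ for $i\ne j$, $\sum_iv_i=0$, and $\sum_iv_iv_i^\T=\frac{d+1}dI$.
    The polynomials
    \begin{equation*}
        1-\norm{x}_2^2\qquad\text{and}\qquad\frac{\norm{x}_2^2+d\,v_i^\T x}{d+1},\quad0\le i\le d,
    \end{equation*}
    take the required values and are at most $1$ in absolute value in the ball.
    Their Hessians are multiples of $I$.
    If a quadratic polynomial $R$ vanishes on the set, then $0=\sum_iR(v_i)=\frac{d+1}{2d}\tr\nabla^2R$.
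    Thus Lemma~\ref{lem:criterion} applies.

    For $k=T_d$, let $\V$ be the space of quadratic polynomials vanishing at $0$, which has dimension $d+T_d$.
    For $Q\in\V$, a unit vector $u$, and $t\in[0,1]$, we have
    \begin{equation*}
        Q(tu)=\frac{t(1+t)}2Q(u)-\frac{t(1-t)}2Q(-u).
    \end{equation*}
    Hence $\abs{Q}$ has the same maximum on the ball as on the sphere.
    In particular, a basis of $\V$ remains linearly independent on the sphere.
    Choose $d+T_d$ points of the sphere that maximize the absolute determinant of the values of this basis; the maximum is positive.
    By Cramer's rule, the Lagrange basis of $\V$ for these points is at most $1$ in absolute value on the sphere, and hence in the ball.
    Adding the origin and the polynomial $1-\norm{x}_2^2$ gives a fully determined quadratic interpolation problem and its Lagrange basis.
\end{proof}

\begin{theorem}
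    \label{thm:euclid}
    Suppose that $m=\bar m$ or
    \begin{equation*}
        n+2\le m\le\max\bigl\{2n+1,\ \bar m-\sqrt6\,n^{3/2}\bigr\}.
    \end{equation*}
    Then $\B_2(\Delta)$ has an admissible set of $m$ points with constant $1$.
\end{theorem}

\begin{proof}
    We may take $\Delta=1$.
    The case $m=\bar m$ is contained in Lemma~\ref{lem:blocks}.
    In the other cases, put $\nu=m-n-2\ge0$.
    We claim that there is a possibly empty list of positive integers $d_1,\dots,d_l$ with
    \begin{equation}
        \label{eq:partition}
        T_{d_1}+\dots+T_{d_l}=\nu\qquad\text{and}\qquad d_1+\dots+d_l<n.
    \end{equation}

    If $m\le2n+1$, then $\nu<n$, and we take $\nu$ ones.
    If $m\le\bar m-\sqrt6\,n^{3/2}$, then
    \begin{equation*}
        0\le2\nu<n\bigl(n+1-2\sqrt{6n}\bigr)<\bigl(n-\sqrt{6n}\bigr)^2.
    \end{equation*}
    In particular, $2n\ge n+1>2\sqrt{6n}$, and so $\sqrt{2\nu}<n-\sqrt{6n}$.
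    Let $d\ge0$ be the largest integer with $T_d\le\nu$.
    Then $d\le\sqrt{2\nu}$ and $\nu-T_d\le d$.
    By Gauss's theorem that every nonnegative integer is a sum of three triangular numbers, $\nu-T_d=T_i+T_j+T_k$ for some $i,j,k\ge0$.
    We have $(i+j+k)^2\le3(i^2+j^2+k^2)\le6d\le6n$, and therefore $d+i+j+k<n$.
    The nonzero numbers among $d,i,j,k$ satisfy~\eqref{eq:partition}.

    Now decompose $\R^n$ orthogonally into subspaces of dimensions $d_1,\dots,d_l$ and $n-(d_1+\dots+d_l)$.
    Use the fully determined set of Lemma~\ref{lem:blocks} in each of the first $l$ subspaces, and the simplex set in the last.
    The union lies in $\B_2(1)$ and has $1+n+\nu+1=m$ points.
    By Lemma~\ref{lem:union}, it is poised and $L_0(x)=1-\norm{x}_2^2$.
    Its other Lagrange polynomials are at most $1$ in absolute value in $\B_2(1)$, because orthogonal projections map this ball into itself.
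\end{proof}

\subsection{A bound for arbitrary norms}

We begin without requiring the origin to be an interpolation point.
The following lemma is the limiting form of the determinant arguments in~\cite[Chapter~6]{CSV} and~\cite[\S~5]{Roberts}, and we do not claim it as new.
We include a direct proof.

\begin{lemma}
    \label{lem:fekete}
    For any ball $\B$ and any $m$ satisfying~\eqref{eq:range}, there is a poised set $\Y\subseteq\B$ of $m$ points with $\Lambda_{\B}(\Y)=1$.
\end{lemma}

\begin{proof}
    Let $k=m-n-1$.
    Given points $y^1,\dots,y^m\in\B$ and quadratic forms $\psi_1,\dots,\psi_k$ with orthonormal Hessians, let $D$ be the determinant of the values of $1,x_1,\dots,x_n,\psi_1,\dots,\psi_k$ at these points.
    Maximize $\abs{D}$ over both the points and the forms.
    The maximum exists by compactness, and it is positive because the $m$ functions are linearly independent on $\B$.
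    At a maximizer, let $\Y$ be the set of points and $\V$ the span of the functions.
    Then $\V\cap\Nul(\Y)=\{0\}$, so $\Y$ lies in no affine hyperplane.
    By Cramer's rule, the Lagrange basis of $\V$ for $\Y$ is at most $1$ in absolute value on $\B$.

    It remains to check~\eqref{eq:orth} for this basis.
    A nonzero $R\in\Nul(\Y)$ is not in $\V$.
    After scaling, it can be written as $R=\psi-\sum_j\gamma_j\psi_j-\ell$, where $\ell$ is affine and $\psi$ is a quadratic form such that $\psi,\psi_1,\dots,\psi_k$ have orthonormal Hessians.
    Since $R$ vanishes on $\Y$, replacing $\psi_j$ with $\psi_j\cos t+\psi\sin t$ multiplies $D$ by $\cos t+\gamma_j\sin t$.
    This replacement preserves orthonormality, so maximality forces $\gamma_j=0$ for every $j$.
    Hence $\nabla^2R=\nabla^2\psi$, which is orthogonal to the Hessian of every member of $\V$.
\end{proof}

\begin{theorem}
    \label{thm:any}
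    Let $\B\subseteq\R^n$ be a ball centred at the origin for any norm, and let $m$ satisfy~\eqref{eq:range}.
    Then $\B$ has an admissible set of $m$ points with constant at most $17$.
\end{theorem}

\begin{proof}
    Take $\Y$ from Lemma~\ref{lem:fekete}, fix $w\in\Y$, and let $\Y'=\{(y-w)/2:y\in\Y\}$.
    Since $\B$ is convex and symmetric, $0\in\Y'\subseteq\B$.
    The substitution $x\mapsto w+2x$ multiplies all Hessians by $4$.
    Thus $\Y'$ is poised, with Lagrange polynomials $x\mapsto L_y(w+2x)$, where the $L_y$ are those of $\Y$.
    For $x\in\B$, extrapolate the quadratic $t\mapsto L_y(-w+t(x+w))$ from $t=0,\frac12,1$ to $t=2$.
    This gives
    \begin{equation*}
        L_y(w+2x)=3L_y(-w)-8L_y\Bigl(\frac{x-w}2\Bigr)+6L_y(x).
    \end{equation*}
    The three points on the right-hand side lie in $\B$, so $\abs{L_y(w+2x)}\le3+8+6=17$.
\end{proof}

\subsection{Remarks and open questions}

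The number $17$ in Theorem~\ref{thm:any} cannot be replaced with $1$.
The following example shows that Theorem~\ref{thm:qnorm} does not extend to every $m$, and that Theorem~\ref{thm:euclid} does not extend to every norm.

\begin{proposition}
    \label{prop:square}
    No admissible set of four points for the square $\B=[-1,1]^2$ has constant~$1$.
\end{proposition}

\begin{proof}
    Suppose that $\Y=\{0,y^1,y^2,y^3\}$ is such a set.
    As $L_0$ has a local maximum at $0$, we have $L_0=1-q$ for a positive semidefinite quadratic form $q$ with $q(y^j)=1$.
    The span of the Lagrange polynomials has dimension four and contains the affine functions.
    Hence $L_{y^j}=\ell_j+\mu_jq$ with $\ell_j$ linear and $\mu_j\in\R$.
    Comparing quadratic terms in the identities $\sum_yL_y(x)=1$ and $\sum_yL_y(x)y=x$ gives $\sum_j\mu_j=1$ and $\sum_j\mu_jy^j=0$.
    Moreover, $\mu_j\ge0$, because $2\mu_j-1=L_{y^j}(-y^j)\ge-1$.

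    Let $M=\sum_j\mu_jy^j(y^j)^\T$.
    For $R\in\Nul(\Y)$, we have $\inner{M,\nabla^2R}=2\sum_j\mu_jR(y^j)=0$.
    These Hessians $\nabla^2R$ form a plane in the three-dimensional space of symmetric matrices, so~\eqref{eq:orth} shows that $\nabla^2q$ is a positive multiple of $M$.

    If all $\mu_j$ are positive, then $M$ is positive definite and each $L_{y^j}$ is strictly convex.
    Its maximizer $y^j$ must be a vertex of $\B$.
    Two of any three vertices are opposite, which is incompatible with $\sum_j\mu_jy^j=0$ for positive $\mu_j$.

    We may therefore assume that $\mu_3=0$.
    Then $y^1$ and $y^2$ are parallel, and $q(y^1)=q(y^2)$ gives $\{y^1,y^2\}=\{u,-u\}$ for some $u$.
    It follows that $q(x)=(u^\T x)^2/\norm{u}_2^4$.
    Changing the sign of $u$ if necessary, we have $y^3=u+v$ with $v\ne0$ orthogonal to $u$.
    In the coordinates $x=\xi u+\eta v$,
    \begin{equation*}
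        L_{-u}=\tfrac12(\xi^2-\xi)\qquad\text{and}\qquad L_u=\tfrac12(\xi^2+\xi)-\eta.
    \end{equation*}
    The bound $L_{-u}\le1$ and the symmetry of $\B$ give $\abs{\xi}\le1$ on $\B$.
    The supporting line $\xi=1$ contains the two points $u$ and $u+v$ of $\B$, so it contains a side of the square.
    As $u$ is orthogonal to this side, it is its midpoint.
    Thus $u-v\in\B$, whereas $L_u(u-v)=2$, a contradiction.
\end{proof}

Three questions remain open.
First, we do not know the best constant in Theorem~\ref{thm:any}.
Second, Theorem~\ref{thm:euclid} omits at most $\sqrt6\,n^{3/2}$ of the $n(n+1)/2$ values in~\eqref{eq:range}, and we have not determined whether the constant $1$ is attainable for all of them.
Third, the proof of Theorem~\ref{thm:qnorm} uses permutation invariance.
It would be useful to know whether $2n+1$ points can attain the constant $1$ for every norm, and in particular for boxes with unequal sides.

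\section{Conclusion}
\label{sec:conclusion}

In every dimension and every $\ell_p$-ball, the centre can be completed by $2n$ points of the ball to a set whose Lagrange polynomials are bounded by $1$ in absolute value.
The coordinate directions achieve this precisely in the range found by Ragonneau and Zhang.
Beyond that range, adding points to Powell's set does not help, but replacing its directions with those in~\eqref{eq:set} does.
For other norms and other numbers of points, keeping the centre in the set costs at most an absolute constant.

These statements concern the constant of well-poisedness only.
For $p>2$, the new points can be farther from the centre in the Euclidean norm than Powell's, and their effect on the performance of a solver has yet to be tested.

\end{document}
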